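# To Sense and To Remember: The Minimum Queueing Delay of Finite-State Random Access

Claude

*Autonomous unpublished manuscript*

**Abstract.** The backoff schemes of Aloha and Carrier Sense Multiple Access (CSMA) give each Head-of-Line (HOL) packet a few states, and use sensing only to postpone transmissions. In the analysis of Zhao and Dai, the minimum mean queueing delay with any fixed backoff function grows linearly with the number of nodes $n$. This paper determines how far the delay can be reduced when the state diagram itself is optimized. The nodes have Bernoulli arrivals, sense a collision channel without error, and run a common $m$-state rule that restarts with each packet and whose probabilities may depend on $n$. For any fixed positive input rate below the maximum throughput of the backoff analysis, and for large $m$ and $n$, the minimum delay is the $\Theta(m^3)$-fold iterated logarithm of $n$, up to a constant factor. Bounded delay therefore takes $\Theta((\log^* n)^{1/3})$ states. In contrast, a rule with a fixed number of states that reacts only to its own acknowledgements has delay at least a positive power of $\log n$. Consequently, in large networks with fixed memory, sensing remains beneficial beyond the throughput-optimal sensing bound, up to an explicit sensing time that diverges as the input rate vanishes. No decoupling approximation is used.

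## I. Introduction

Machine-type devices are numerous and simple, and many of them must deliver their packets with low latency. Random access suits them because each device can run the same small state machine. A basic design choice is whether that machine should sense the channel, since sensing prevents some collisions but takes time.

Zhao and Dai [1] studied this choice by modeling the HOL packet of each queue as a Markov renewal process. They minimized the mean queueing delay of Aloha and CSMA over the initial transmission probability, and obtained the largest sensing time at which CSMA is superior. For a fixed backoff function their optimal transmission probability is of order $1/n$. Both delays are then of order $n$, and sensing changes only a constant factor.

In those state diagrams, the backoff stage of a packet advances only when its own transmission fails. What the node has sensed is not retained. It is natural to ask how small the delay can be with *any* HOL-packet state diagram of a given size, and what sensing is worth once it can be remembered. We first review what is known about the two resources involved.

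### A. Delay and Memory of Random Access

*1) Delay:* Polynomial backoff is stable for $n$ buffered nodes at every input rate below one [2]. Raghavan and Upfal [3] obtained $O(\log n)$ mean delay at small input rates, and Goldberg, MacKenzie, Paterson and Srinivasan [4] obtained constant mean delay below rate $1/e$. With channel feedback, tree and stack algorithms [5], [6] have finite delay even for an infinite population. All of these use counters whose range is unbounded or grows with $n$. On the negative side, the work of Kelly and MacPhee [7] and Aldous [8] was completed by Goldberg and Lapinskas [9], who proved that every backoff protocol is unstable for an infinite population. These instability results do not cover nodes that listen to the channel.

*2) Memory:* Park and van der Schaar [10] represented access protocols as automata and studied the time between successes of saturated nodes. Local memory under adversarial arrivals was considered in [11]. The closest model to ours is that of Gilbert and Newport [12], who determined the number of states needed for leader election on a busy/idle channel when the transition probabilities have limited precision. Building on population protocols [13], they also used sets of nodes as timers and counters. An iterated logarithm appears in [14], where the resource is the number of channel accesses. To our knowledge, the trade-off between the number of states and the mean queueing delay has not been determined.

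### B. Our Contributions

Let $\ln^{(j)}$ be the $j$-fold iterate of $x\mapsto\max\{1,\ln x\}$, let $\exp^{(j)}$ be the $j$-fold exponential, and let $\log^*n$ be the least $j$ with $\ln^{(j)}n=1$. Our main result, Theorem 1, is that the minimum delay over $m$-state rules satisfies

$$\ln^{(65m^3)}n\ \le\ \overline T_{\min}(n,m)\ \le\ C\ln^{(\lceil cm^3\rceil)}n$$

for large $m$ and $n$, at every fixed positive input rate below the maximum throughput found in [1]. The lower bound holds at every positive rate, permits arbitrary real transition probabilities, and survives collision detection. The upper bound needs only busy/idle sensing.

The cube has a simple explanation. A diagram with $m$ states holds of order $m^2$ probabilities, each of which can be matched to one backlog size. Starting from each such size, the nodes can cover of order $m$ further exponentials by arranging themselves in nested groups. We show that nothing more is possible and that both effects can be obtained together.

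Theorem 2 shows that, for fixed $m$, rules which ignore what they sense have delay at least a positive power of $\ln n$. This class contains all the schemes of [1]. The gain from sensing at fixed memory is therefore unbounded in $n$.

Several ingredients come from earlier work. The construction uses a busy signal as in [14], size estimation by decreasing transmission probabilities [15], a stack [5], [6], and timers and counters made of nodes [12], [13]. The lower bound starts from the fact, familiar from chemical reaction networks [16], that a large population cannot quickly produce a rare state. Theorem 2 combines the self-sustaining jam of [7], [8] with nodes that follow identical paths, as in [12].

Section II presents the model. The lower bound is derived in Section III and matched in Section IV. Section V compares sensing-free and sensing-based access, and Section VI concludes. The longer proofs are in the appendices. Throughout, $c$ and $C$ denote positive constants that depend only on the input rate and the round lengths defined below.

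## II. System Model

Time is slotted. Each of $n$ nodes has an infinite buffer, initially empty. At the end of every slot it receives a packet with probability $\hat\lambda/n$, independently of everything else, where $0<\hat\lambda\le1$.

Slots are grouped into *rounds*. A round is idle, successful or failed according as zero, one or several nodes transmit at its start. It then lasts $\ell_I$, $\ell_S$ or $\ell_F$ slots. These are fixed positive integers with maximum $\ell$. A round that is not idle is *busy*. A packet transmitted alone leaves at the end of the round, and there is no separate control channel.

### A. Finite-State Access Rules

An *$m$-state rule* consists of a set of at most $m$ states, an initial state, transmission probabilities $q_u$, and transition probabilities $P(v\mid u,o)$. All nodes use the same rule with independent randomness.

In each round, a HOL packet in state $u$ transmits with probability $q_u$. Unless it succeeds, it moves to state $v$ with probability $P(v\mid u,o)$. The observation $o$ is "listened, idle", "listened, busy" or "transmitted, failed". A packet that becomes HOL begins the next round in the initial state. All probabilities may depend on $n$, $\hat\lambda$ and the round lengths.

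A rule is *ACK-only* if its transition probabilities are the same for the two listening observations. A backoff function with cutoff phase $K$ is an ACK-only rule with $K+1$ states. This is so for CSMA as well as Aloha, because deferral during a transmission is already accounted for by the rounds.

### B. Minimum Mean Queueing Delay

Let $U(t)$ be the number of packets present at the start of slot $t$. In accordance with Little's law, define

$$\overline T=\limsup_{t\to\infty}\frac1{\hat\lambda t}\sum_{t'<t}\mathbb E\,U(t'),\tag{1}$$

and let $\overline T_{\min}(n,m)$ be its infimum over $m$-state rules. Clearly $\overline T\ge1$. The first $I$ rounds start in distinct slots among the first $\ell I$. Hence the backlog $U_i$ at the start of round $i$ satisfies

$$\limsup_{I\to\infty}\frac1I\sum_{i<I}\mathbb E\,U_i\le\ell\,\overline T.\tag{2}$$

### C. Aloha and CSMA

Let $t_S$ and $t_F$ be the durations of a successful and a failed transmission, and let $\sigma_C$ be the sensing time, all integer multiples of a common slot. Then

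$$(\ell_I,\ell_S,\ell_F)=\begin{cases}(t_F,\ t_S,\ t_F)&\text{for Aloha},\\(\sigma_C,\ \sigma_C+t_S,\ \sigma_C+t_F)&\text{for CSMA}.\end{cases}\tag{3}$$

This covers both connection-free and connection-based access. Define

$$\hat\lambda_{\max}=\max_{G>0}\frac{Ge^{-G}}{\ell_Ie^{-G}+\ell_SGe^{-G}+\ell_F(1-e^{-G}-Ge^{-G})},\tag{4}$$

and let $G^*$ be a maximizer. With the lengths (3), this is the maximum data throughput of [1], expressed per slot.

## III. Lower Bound of Mean Queueing Delay

Packets in the same state are treated alike, so a packet cannot be separated quickly from a large group. We first quantify this when no transition probability is small, and then remove that restriction.

### A. Bin Model of HOL Packets

Fix an integer $r_0$ and a number $a\ge\max\{20,r_0\}$, and put $z_r=\exp^{(3r)}(a)$. A *bin process*, adapted to a filtration $(\mathcal F_i)$, keeps finitely many packets in $r_0$ bins. The step from time $i$ to time $i+1$ has four parts.

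1. At most one packet, which must be alone in its bin, departs. Each bin is assigned a probability vector on the bins whose nonzero entries are at least $1/a$. These choices are $\mathcal F_i$-measurable.
2. Given $\mathcal F_i$, the other packets move independently according to the vectors of their bins.
3. A number $A_i$ of new packets, with finite mean, is placed in arbitrary bins, where
$$\Pr\{A_i\ge x\mid\mathcal F_i\}\ge(ax)^{-x}\quad\text{for integers }1\le x\le z_{r_0}.\tag{5}$$
4. The entire contents of some bins may be discarded.

The process has *width* $r$ if at most $r$ bins are nonempty at every time. Its *deficit* $D_i$ is the number of arrivals minus the number of departures in the first $i$ steps. Discarded packets do not count as departures.

**Lemma 1.** For every bin process of width $r\le r_0$ and every bounded stopping time $\tau$,

$$\mathbb E[D_\tau\mid\mathcal F_0]\ge\frac{\mathbb E[\tau\mid\mathcal F_0]}{z_r}-z_r.\tag{6}$$

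The proof, in Appendix A, is an induction on the width. A very full bin is useless for a long time, so it reduces the width by one. When no bin is very full, a burst of arrivals eventually creates a deficit.

Lemma 1 already settles the infinite-population model with Poisson arrivals in each round. There, any fixed finite-state rule defines a bin process for a suitable $a$, as described next. Its expected backlog thus grows linearly in time at every positive input rate.

### B. Rules with Arbitrary Probabilities

**Proposition 1.** For every $0<\hat\lambda\le1$ there is an integer $c_1=c_1(\hat\lambda,\ell)$ such that every $m$-state rule has $\overline T\ge\ln^{(64m^3+c_1)}n$. This remains true if listeners can distinguish successful from failed rounds.

*Proof.* Assume $\overline T<\infty$. Observe each round just after the transmission decisions, and sort the HOL packets into $r_0=2m$ bins by state and decision. The outcome of the round is then determined, and a successful packet is alone in its bin. The other packets move independently, with probabilities of the form $P(v\mid u,o)q_v$ or $P(v\mid u,o)(1-q_v)$. Even with four observations there are at most $8m^2$ such *entries*. New HOL packets play the role of arrivals.

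Let $a\ge a_0:=\max\{20,2m,4/\hat\lambda,\ell,\overline T\}$, and put $z=z_{2m}$ and $b=e^z=\exp^{(6m+1)}(a)$. We claim that

$$\text{if no entry lies in }[1/b,1/a),\text{ then }n<b.\tag{7}$$

We may assume $n\ge2z$. If at least $n/2$ nodes are empty, the first slot of a round creates at least $x$ HOL packets with probability at least $\frac12(\hat\lambda/2x)^x\ge(ax)^{-x}$, for $1\le x\le z$. Thus (5) holds in such a round.

Call a move *slow* if its probability is below $1/b$. Consider a window of $t=\lceil z(z+1)\rceil\le2z^2$ rounds. Let $\tau$ be the minimum of $t$ and the first time at which more than $n/2$ nodes are nonempty or a slow move has occurred. Redirect every slow move to a most likely bin of the same vector, whose entry is at least $1/(2m)\ge1/a$. After $\tau$, continue with any admissible evolution. This gives a bin process of width $2m$ whose deficit at $\tau$ equals that of the network.

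At most one packet departs per round. By Lemma 1, the expected deficit of the network over the window is therefore at least

$$\mathbb E\tau/z-z-\mathbb E[t-\tau]\ge1-2t\Pr\{\tau<t\}.$$

By Markov's inequality and a union bound, $\Pr\{\tau<t\}$ is at most $2/n+2m/b$ times the sum of $\mathbb EU_i$ over the window. The total deficit of consecutive windows starting from the empty network is at most $n$. Averaging over windows and using (2) gives

$$1\le2t^2\Big(\frac2n+\frac{2m}b\Big)\ell\,\overline T.$$

Hence $\min\{n,b\}\le32m\ell\overline Tz^4\le16z^7<b$, which proves (7).

Now put $a_{i+1}=\exp^{(6m+1)}(a_i)$. One of the disjoint intervals $[1/a_{i+1},1/a_i)$, $0\le i\le8m^2$, contains no entry. Since $(6m+1)(8m^2+1)\le63m^3$, (7) gives $n\le\exp^{(63m^3)}(a_0)$. Finally, $a_0\le\exp^{(m+c_1)}(\overline T)$ for a suitable $c_1$. ∎

## IV. Minimum Mean Queueing Delay of Finite-State Rules

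Fix $0<\hat\lambda<\hat\lambda_{\max}$ and an integer $k\ge2$. We construct a rule with $O(k)$ states and delay $O(\ln^{(k^3-2)}n)$.

Put $\delta=(\hat\lambda_{\max}-\hat\lambda)/2$ and $\lambda'=\hat\lambda+\delta$. An operation that takes $Y$ slots and delivers $Z$ packets has *surplus* $W=Z-\lambda'Y$. A round with Poisson$(G^*)$ transmitters has expected surplus at least $\delta$. We can therefore fix $\epsilon\in(0,1/8)$ and an integer $B\ge3(4\ell+1)/\delta$ with the following property. For every $G\in[(1-3\epsilon)G^*,(1+\epsilon)G^*]$, a round with Poisson$(G)$ transmitters, lengthened by $\ell/B$, has expected surplus at least $\delta/2$.

A sufficiently large constant $s_0$ is chosen last. No constant depends on $k$ or $n$.

### A. Epochs

A new HOL packet is *waiting*. It listens and counts consecutive idle rounds, returning to zero after a busy round. When its count reaches $B+1$, it becomes a *participant*.

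The participants run a common program. All of them transmit in a *beacon* round before the program, after every $B$ program rounds, and after the program halts. They then resume waiting with count zero. Every transmission is an ordinary one, so a participant that transmits alone succeeds and leaves.

An *epoch* starts with all nonempty nodes waiting at count zero, and these are exactly the nodes that become participants. Later HOL packets have smaller counts, which the beacons keep resetting. The epoch ends with the closing beacon or with the success of the last participant. In both cases its last round is busy, so all counts are zero again. If the network is empty, the epoch is a single idle round. The channel activity of an epoch is independent of the arrivals during it.

We analyze the program without its beacons, lengthening each program round by $\ell/B$ and adding $(B+3)\ell$ slots per epoch. This can only overestimate the length. It cannot overestimate the number of successes, because a beacon succeeds only by delivering the last participant.

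### B. Levels and Routines

There are $k$ *direct* levels $j\le k$ and $k^2$ *indexed* levels $k<j\le k+k^2$. Put $\eta_0(s)=s$ and $\eta_d(s)=\exp(\eta_{d-1}(s)^{1/5})$. The parameter $s_j$ and the size limit $N_j$ of level $j$ are given by

$$s_1=\max\{s_0,\ln^{(k^3)}n\},\qquad \ln N_j=\begin{cases}s_j&j\le k,\\ \eta_k(s_j)&j>k,\end{cases}\qquad s_{j+1}=e^{\sqrt{\ln N_j}}.\tag{8}$$

For large $s_0$ we have $s_{j+1}\ge2s_j$, and at every indexed level $k\le s_k\le(\ln s_j)^2$. Also $\eta_d^{1/10}\ge\exp(\eta_{d-1}^{1/10})$, so $s_{j+1}^{1/10}\ge\exp^{(k)}(s_j^{1/10})$ for $j>k$. Since $s_{k+1}^{1/10}\ge s_1$,

$$N_{k+k^2}\ge\exp^{(k^3)}(s_1)\ge n.\tag{9}$$

The program first finds a level suited to the number of participants. A node that succeeds is removed from every set to which it belongs.

**Algorithm 1: Main program.** Initially $j=1$, and the *group* consists of all participants.

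1. If $j=k+k^2$, go to Step 3. Otherwise each member of the group transmits with probability $N_j^{-1/2}$. If the round is idle, go to Step 3.
2. Increase $j$. If now $j=k+1$, each participant chooses uniformly to be a *worker* or to join one of four *registers*. Each register then transmits twice, and the program halts if any of the second rounds is idle. The workers become the group. Return to Step 1.
3. The group runs Base$(s_j)$ if $j\le k$, and Descend$(s_j,k)$ otherwise. Then halt.

A register passes the test exactly when it has at least two members. Its members always transmit together, so none of them leaves afterwards.

The routine Base reduces a group to about $s^4$ candidates and serves them for about $s^3$ frames.

**Algorithm 2: Base$(s)$.** All members of the group start as candidates.

1. Each candidate transmits with probability $s^{-4}\ln s$. If the round is busy, each candidate withdraws with probability $1/s$ and Step 1 is repeated.
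2. Repeat the following *frame*.
   - (a) All candidates transmit. If the round is idle, return.
   - (b) At a direct level, run $B$ rounds in which each candidate transmits with probability $G^*/s^4$. At an indexed level, select each candidate with probability $s_k^6/s^4$, and let the selected nodes run the direct routine Base$(s_k)$. Those not delivered remain candidates.
   - (c) Each candidate transmits with probability $s^{-7}$. If the round is busy, return.

Groups too large for Base measure their own size with fair coins. A *timer* on a set begins by marking all its members, and the marked nodes then transmit repeatedly. An idle round ends the timer. A busy round is a *tick*, after which each mark is erased with probability $1/2$. A *double* timer runs a fresh timer at each tick of a timer, and a *triple* timer runs a fresh double timer at each tick of a timer. Their ticks are those of the innermost timers. Different timers use different marks.

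**Algorithm 3: Descend$(s,d)$.**

0. If $d=0$, run Base$(s)$ and return. Otherwise each member transmits with probability $e^{-s/2}$. If the round is idle, run Base$(s)$ and return.
1. Start with an empty set $R$. At each tick of a timer on the group, run another timer on the members outside $R$, and add to $R$ the nodes whose marks were erased after its last tick.
2. Give every member a red mark and a blue mark. At each tick of a double timer on $R$, erase each red mark with probability $1/2$.
3. The red nodes transmit. If the round is busy, erase each red mark and each blue mark independently with probability $1/2$, and repeat Step 3. Otherwise the blue nodes form the *child*.
4. At each tick of a triple timer on the members outside the child, let the child run Descend$(s,d-1)$. Then return.

For a group of size $X$, the set $R$ has about $\log X$ members. Step 2 therefore gives the red marks a head start of about $(\log\log X)^2$ erasures, and this becomes the logarithm of the size of the child. The child is far smaller than the group, yet large enough to repay the cost of finding it.

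### C. Number of States

**Lemma 2.** The construction is a rule with at most $Ck$ states. At an indexed level, each biased coin toss by a set of workers takes $O(k)$ rounds in which no packet succeeds.

*Proof.* There are $B+1$ waiting states. A participant stores the current program line, its position in the beacon period, a bounded number of flags, and one counter in $\{0,\dots,k\}$. The number of lines does not depend on $k$. Every remaining participant learns whether a round was busy, so all of them stay on the same line.

At direct levels every counter holds $j$. Any probability that depends on $j$ is then available at once, and a frame takes at most $B+2$ rounds.

At indexed levels the members of a register hold a common counter value. It can be incremented or decremented. It can also be compared with a constant, by letting the members transmit in case of equality. Two registers hold the digits $u,v\in\{0,\dots,k-1\}$ of $j=k+1+uk+v$, the third holds $d$, and the fourth is scratch space.

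Suppose a line requires a coin of bias $p_j$. Every level-dependent bias at an indexed level is at most $1/s_j\le1/k$. The toss has three stages.

- The tossing workers copy $u$ into their counters. They and the scratch register count up from zero while the first register counts down, after which the first register is restored from the scratch register.
- In one transition, a worker with counter $u$ moves to counter $v'$ with probability $p_{k+1+uk+v'}$ for each $v'<k$, and to counter $k$ otherwise.
- The workers subtract $v$ modulo $k+1$, by the same counting method. Those who reach zero have heads.

The tosses are independent and have bias exactly $p_j$. Only registers transmit during them. The inner routine Base$(s_k)$ has its own lines and flags, and its probabilities do not depend on $j$.

It remains to implement the recursion. At a call, the members outside the child become *suspended* with counter 1 and keep their marks, while workers already suspended increment their counters. Suspended workers transmit only in beacons. At a return, the active workers are exactly the surviving child, and they clear their marks. The suspended workers decrement their counters, and those reaching zero resume. The depth is at most $k$ and there is only one recursive call site, so no return addresses are needed. ∎

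### D. Mean Queueing Delay

Write $\|Y\|_p=(\mathbb EY^p)^{1/p}$. The next lemma is proved in Appendices B and C.

**Lemma 3.** Let $s$ be the parameter of a level. Start a routine on a group of size $X$, and put $y=\ln(X+3)$.

(a) Base$(s)$ has $\|Y\|_2\le(sy)^8$. If $s^5\le X\le e^s$, then $\mathbb EW\ge s^2$.

(b) At an indexed level and for $0\le d\le k$, Descend$(s,d)$ has $\|Y\|_2\le2(sy)^8$. If $s^5\le X\le e^{\eta_d(s)}$, then $\mathbb EW\ge s$.

Appendix D shows that Algorithm 1 usually selects a level at which Lemma 3 guarantees a surplus, with the following result.

**Lemma 4.** Let an epoch start with $M$ nonempty nodes, last $Y$ slots and deliver $Z$ packets. Then

$$\mathbb EZ\ge\lambda'\,\mathbb EY,\quad \mathbb EY^2\le\sqrt M\qquad\text{if }e^{s_1/4}\le M\le n,\tag{10}$$

$$\mathbb EZ\ge\tfrac12Me^{-s_1/2},\quad \mathbb EY^2\le s_1^{33}\qquad\text{if }1\le M<e^{s_1/4}.\tag{11}$$

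**Proposition 2.** For $n\ge e^{s_0}$, the rule has $\overline T\le C\ln^{(k^3-2)}n$.

*Proof.* Put $\Gamma=e^{s_1}\le n$. Let $Q_1,\dots,Q_n$ be the queue lengths at the start of an epoch, and define

$$U=\sum_iQ_i,\qquad V=U^2+\Gamma\sum_iQ_i^2.$$

An epoch delivers at most one packet from each initially nonempty node, and none from the others. By symmetry each such node is served with probability $\mathbb EZ/M$. Given the channel activity, the arrivals at each node are Binomial$(Y,\hat\lambda/n)$. Since $Z\le Y$, the conditional expected change of $V$ satisfies

$$\Delta V\le2U(\hat\lambda\mathbb EY-\mathbb EZ)+2\Gamma U\Big(\frac{\hat\lambda\mathbb EY}n-\frac{\mathbb EZ}M\Big)+3\mathbb EY^2+\Gamma\Big(2\mathbb EY+\frac{\mathbb EY^2}n\Big),$$

where the terms containing $U$ are absent if $M=0$. Let $H$ be the backlog summed over the slots of the epoch, so that $\mathbb EH\le U\,\mathbb EY+\mathbb EY^2$. We claim that

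$$\Delta V+\delta\,\mathbb EH\le\Gamma^2\,\mathbb EY.\tag{12}$$

Under (10), the second term of $\Delta V$ is nonpositive and $\mathbb EY^2\le\min\{\sqrt U,n\}$. As $\mathbb EY\ge1$, the left side of (12) is at most

$$-\delta U\,\mathbb EY+4\sqrt U+3\Gamma\,\mathbb EY\le(4/\delta+3\Gamma)\,\mathbb EY.$$

Under (11), the coefficient of $U$ is at most $5\mathbb EY-e^{s_1/2}\le0$, and the other terms total at most $(4+3\Gamma)s_1^{33}\le\Gamma^2$. The last bound also covers $M=0$. This proves (12).

Sum (12) over the epochs that start before slot $t$. There are at most $t$ of them, and $V$ is nonnegative and initially zero. For fixed $n$ the second moments of their lengths are bounded, so the expected length of the longest is $O(\sqrt t)$. Therefore

$$\delta\sum_{t'<t}\mathbb EU(t')\le\Gamma^2\big(t+O(\sqrt t)\big).$$

By (1) and (8), $\overline T\le\Gamma^2/(\delta\hat\lambda)\le C(\ln^{(k^3-1)}n)^2\le C\ln^{(k^3-2)}n$. ∎

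Taking $k$ proportional to $m$ and combining Lemma 2 with Propositions 1 and 2 gives the main result.

**Theorem 1.** Fix the round lengths and $0<\hat\lambda<\hat\lambda_{\max}$. There are constants $c,C,m_0,n_0>0$ such that for all $m\ge m_0$ and $n\ge n_0$,

$$\ln^{(65m^3)}n\ \le\ \overline T_{\min}(n,m)\ \le\ C\ln^{(\lceil cm^3\rceil)}n.\tag{13}$$

In particular, for every fixed $T_0\ge C$, the least number of states with which the delay can be kept at most $T_0$ is $\Theta((\log^*n)^{1/3})$ as $n\to\infty$.

For the last assertion, $cm^3\ge\log^*n$ suffices by (13). Conversely, Proposition 1 requires $64m^3+c_1+\log^*T_0\ge\log^*n$.

## V. Benefit of Sensing at Fixed Memory

### A. Delay of ACK-Only Rules

With $k=2$, Proposition 2 gives delay $O(\ln^{(6)}n)$ with a number of states independent of $n$. No ACK-only rule of fixed size can match this.

**Theorem 2.** For every $0<\hat\lambda\le1$, every $m$-state ACK-only rule has

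$$\overline T\ge\frac cm(\ln n)^{\kappa_m},\qquad\kappa_m=(10m+10)^{-(4m^2+3)}.\tag{14}$$

The proof is in Appendix E. We do not claim that (14) is tight. It applies to all ACK-only diagrams, including non-monotone backoff functions that are chosen separately for each $n$.

### B. Range of Beneficial Sensing Times

**Corollary 1.** Let $\hat\lambda$ be below the maximum throughput $1/(t_S+(e-1)t_F)$ of Aloha, and put $\beta=1/\hat\lambda-t_S+t_F$. Suppose that

$$\sigma_C<\bar\sigma:=\beta\,e^{t_F/\beta-1}-t_F.\tag{15}$$

Then there is an $m$ such that, for every fixed $m'$, the ratio of the minimum delay of $m$-state CSMA to that of $m'$-state ACK-only Aloha tends to zero as $n\to\infty$.

*Proof.* By (3) and (4), $\hat\lambda$ is below the maximum throughput of CSMA exactly when

$$\sigma_C<\max_{G>0}\big\{\beta Ge^{-G}-t_F(1-e^{-G})\big\}.$$

The maximum is attained at $G=1-t_F/\beta$ and equals $\bar\sigma$. Apply Proposition 2 with $k=2$ to CSMA, and Theorem 2 to Aloha. ∎

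At the maximum throughput of Aloha, $\beta=et_F$ and $\bar\sigma=(e^{1/e}-1)t_F$, which is the throughput-optimal sensing bound stated in [1]. As the input rate falls, $\bar\sigma$ increases strictly, and $\bar\sigma\sim1/(e\hat\lambda)$ as $\hat\lambda\to0$.

### C. Case Study

For the 2-step small data transmission scheme of 5G, the parameters in [1] give $t_S=t_F=6$ ms and a throughput-optimal sensing bound of $2.668$ ms. At half the maximum throughput of Aloha, (15) gives

$$\bar\sigma=6\,(2e^{1/(2e)}-1)\approx8.42\text{ ms}.$$

In a sufficiently large network, sensing is thus worthwhile even if it takes longer than a complete transmission. This comparison is asymptotic. The constants in the construction are very large, and no gain is claimed at the network sizes simulated in [1].

## VI. Conclusion

For input rates below the maximum throughput of the backoff analysis, the minimum mean queueing delay of $m$-state random access with sensing has been characterized as a $\Theta(m^3)$-fold iterated logarithm of the network size. No fixed number of states keeps the delay bounded, but $\Theta((\log^*n)^{1/3})$ states do. At fixed memory, the gain depends on letting sensed outcomes change the state of the HOL packet. The constant multiplying $m^3$, the exact order of the delay of ACK-only rules, and the benefit of sensing times above $\bar\sigma$ remain open.

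## Appendix A: Proof of Lemma 1

All expectations are conditional on $\mathcal F_0$. If $r=0$ there are no departures, and (5) with $x=1$ gives $\mathbb ED_\tau\ge\mathbb E\tau/a$.

For $r\ge1$ put

$$z=z_{r-1},\quad t=\lceil z(z+2)\rceil,\quad h=z^3(2z)^t,\quad x=\lceil z+2+rh\rceil.$$

Since $z\ge a\ge\max\{20,r_0\}$, we have $x\le(2z)^{t+4}\le e^{z^3}$. Hence $x\le t+(ax)^x\le e^{x^2}\le z_r$.

Call a bin *heavy* if it holds at least $h$ packets, and let $\sigma$ be the first time at which no bin is heavy. Define a *stage* starting at time 0 as follows. If $\sigma\ge t$, it ends at $\Lambda=t$. Otherwise it ends at $\Lambda=1+\min\{i\ge\sigma:A_i\ge x\}$. By (5), $\mathbb E\Lambda\le t+(ax)^x\le z_r$.

*Packets in heavy bins do not depart soon.* Consider the event that, in each of the first $t$ steps, every bin with $N\ge z^3$ packets sends at least $N/(2a)$ packets to every destination of positive probability. By the Chernoff bound it fails with probability at most $tr_0^2e^{-z^2/8}\le1/t$. On this event, a packet that has been in a heavy bin is, $d$ steps later, either discarded or in a bin with at least $h/(2z)^d\ge z^3$ packets. This holds up to time $t$, so the packet does not depart in the first $t$ steps.

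*Reduction of the width.* Form a second process with the same arrivals, moves and discards. At each time before $\sigma$ it additionally discards one bin that is heavy in the original process. From $\sigma$ onward it discards everything. It copies an original departure whenever it still contains that packet. This is a bin process of width $r-1$.

Let $\rho=\min\{\sigma,t,\tau\}$. The two deficits at $\rho$ agree on the event above, and always differ by at most $t$. By induction,

$$\mathbb ED_\rho\ge\mathbb E\rho/z-z-1.\tag{16}$$

*One stage.* Let $\theta=\min\{\Lambda,\tau\}$. If $\rho<\theta$, then $\rho=\sigma$ and fewer than $rh$ packets are present at time $\rho$. Thus $D_\theta-D_\rho\ge-rh$ in all cases. When $\Lambda\le\tau$, one of the following holds.

- If $\sigma\ge t$, then $\rho=\theta=t$ and $\rho/z\ge z+2$.
- If $\sigma<t$, the last step brings at least $x$ packets, none of which has departed. So $D_\theta-D_\rho\ge x-rh\ge z+2$.

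It follows that $\rho/z+D_\theta-D_\rho\ge z+2-x\mathbf 1\{\Lambda>\tau\}$. With (16), this gives $\mathbb ED_\theta\ge1-x\Pr\{\Lambda>\tau\}$.

*Summation.* Start a new stage whenever one ends. Let $\nu\le\tau+1$ be the number of stages that start at or before $\tau$. Exactly one of them ends after $\tau$. Applying the stage bounds conditionally and summing gives $\mathbb ED_\tau\ge\mathbb E\nu-x$ and $\mathbb E\tau\le z_r\mathbb E\nu$. These imply (6). ∎

## Appendix B: Proof of Lemma 3(a)

Two facts are used here and in Appendix C. First, suppose a loop has $N$ iterations, the event $\{N\ge i\}$ is determined before iteration $i$, and each iteration has conditional second moment at most $b^2$. By the Minkowski and Markov inequalities, the length of the loop has 2-norm at most

$$b\sum_{i\ge1}\Pr\{N\ge i\}^{1/2}\le b\sum_{i\ge1}\min\{1,\|N\|_4^2/i^2\}\le2b\|N\|_4.\tag{17}$$

Second, call a probability *negligible in $s$* if it is $O(s^{-p})$ for every fixed $p$, uniformly in the other parameters. If $\|Y\|_2$ is polynomial in $s$, a negligible event contributes $o(1)$ to $\mathbb EY$, by the Cauchy–Schwarz inequality.

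The argument below applies first to direct levels and then to indexed levels, which use the result for Base$(s_k)$. At an indexed level, a coin toss costs $O(k)=O((\ln s)^2)$ slots.

*Length.* Give each candidate an independent geometric lifetime with mean $s$, which determines its withdrawal. The number of iterations of Step 1 is at most one plus the largest lifetime, so its 4-norm is at most $Csy$.

A frame that reaches (c) with a candidate left is the last with probability at least $s^{-7}$. If no candidate is left, the next frame is the last. The number of frames therefore has 4-norm at most $Cs^7$. The length of a frame is at most $C$ at a direct level, and has 2-norm at most $Ck+(s_ky)^8$ at an indexed level. By (17), $\|Y\|_2\le s^7(\ln s)^Cy^8\le(sy)^8$.

*One frame.* We show that a frame starting with between $(1-2\epsilon)s^4$ and $(1+\epsilon)s^4$ candidates has expected surplus at least 1.

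At a direct level, the number of candidates stays above $(1-3\epsilon)s^4$. By Poisson approximation each round of (b) has expected surplus at least $\delta/3$. The two other rounds cost at most $4\ell$, and $B\delta/3-4\ell\ge1$.

At an indexed level, the number $X''$ of selected nodes is binomial with mean between $s_k^6/2$ and $2s_k^6$. It lies in $[s_k^5,e^{s_k}]$ except with probability negligible in $s_k$. The second moment of the length of the inner routine is at most $\mathbb E(s_k\ln(X''+3))^{16}$, which is polynomial in $s_k$. The expected surplus is thus at least $s_k^2/2-Ck\ge1$.

*Step 1.* Assume $s^5\le X\le e^s$. Put $\mu_i=X(1-1/s)^i$ and $x_i=\mu_i/s^4$. The first $i$ with $x_i\le0.6$ is at most $s^2$. Up to that index, the Chernoff bound shows that the number of lifetimes exceeding $i$ is within $\mu_i/s$ of $\mu_i$, except with negligible probability.

Condition on such lifetimes. At most $i$ candidates succeed in $i$ iterations. The test that follows $i$ completed iterations is therefore idle with conditional probability $s^{-(1+o(1))x_i}$, uniformly in $i$. Let $X^*$ be the number of candidates when Step 1 ends.

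- The event $X^*>(1+\epsilon)s^4$ requires stopping while $x_i\ge1+\epsilon/2$. Counting these indices backwards, its probability is at most $\sum_{i\ge0}s^{-(1+\epsilon/4)(1+i/s)}\le2s^{-\epsilon/4}$.
- The event $X^*>s^5$ has probability at most $(s^2+1)s^{-s/3}$, which is negligible.
- At least $\epsilon s/8$ indices have $x_i\in[1-\epsilon/2,1-\epsilon/4]$, and each is idle with conditional probability at least $s^{-1+\epsilon/8}$. Except with negligible probability, Step 1 therefore ends within $s^2$ iterations with $X^*\ge(1-\epsilon)s^4$.

*Step 2.* Condition on $X^*\in[(1-\epsilon)s^4,s^5]$. Call a frame *regular* if its index is at most $s^{7/2}$ and it starts with at least $(1-\epsilon)X^*$ candidates. The regular frames form an initial segment.

In the first $s^{7/2}$ frames, the successes number at most $(B+2)s^{7/2}$ plus the number of selections made at an indexed level. The latter is dominated by a binomial variable of mean at most $X^*s_k^6s^{-1/2}$. So the probability of losing $\epsilon X^*$ candidates in these frames is negligible.

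While at least $s^4/2$ candidates remain, test (c) ends the routine with probability at least $1/(3s^3)$. Hence an irregular frame occurs with negligible probability, and the expected number of regular frames is $O(s^3)$.

If $X^*\le(1+\epsilon)s^4$, test (c) is busy with probability at most $2s^{-3}$. The expected number of regular frames is then at least $s^3/10$, and each has conditional expected surplus at least 1. If $X^*$ is larger, each frame has expected length at most $(\ln s)^C$. Including the cost of Step 1 and of the negligible events,

$$\mathbb EW\ge(1-o(1))\frac{s^3}{10}-\big(s^{3-\epsilon/4}+s^2\big)(\ln s)^C-o(1)\ge s^2.\qquad∎$$

## Appendix C: Proof of Lemma 3(b)

A timer started on $X_1$ nodes has two properties, obtained by sampling the lifetimes of its marks in advance.

- It has more than $t$ ticks with probability at most $2X_12^{-t}$. In particular, its number of rounds has 4-norm at most $C\ln(X_1+3)$.
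- Except with probability $e^{-\sqrt{X_1}/8}$, at least $\sqrt{X_1}/2$ marks would survive $\lfloor\frac12\log_2X_1\rfloor$ erasures. The timer then has at least $\frac12\log_2X_1$ ticks, unless $\sqrt{X_1}/2$ of its nodes succeed in the meantime.

A success in Step 0 removes one node and affects none of the estimates below.

*Size of the child.* We claim that, except with probability negligible in $y$, Steps 1–3 take $O(y^2)$ rounds and produce a child of size $X'$ with

$$(\ln y)^{3/2}\le\ln X'\le2(\ln y)^4.\tag{18}$$

Each assertion in the proof of this claim holds outside an event negligible in $y$.

Every timer in Step 1 has at most $3y$ ticks. The step thus takes $O(y^2)$ rounds, and the outer timer has at least $y/3$ ticks.

Consider an inner timer on $X_1\ge4$ nodes, and choose the integer $t$ with $1\le X_12^{-t}<2$. With probability bounded below by an absolute constant, exactly two marks survive $t$ erasures and both are erased next. In that case no node has transmitted alone, and both nodes join $R$. On the other hand, a tick with more than $y$ marks erases them all with probability at most $2^{-y}$. The Chernoff and union bounds give $cy\le|R|\le3y^2$.

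Every timer in Step 2 therefore has at most $(\ln y)^2$ ticks. The set $R$ loses only $O((\ln y)^4)$ nodes, so each of these timers also has at least $\frac13\ln y$ ticks. The number $h$ of erasures applied to the red marks in Step 2 satisfies

$$(\ln y)^2/9\le h\le(\ln y)^4.$$

Let $X_1\ge X/2$ be the size of the group at the start of Step 2. The red and blue lifetimes are independent of $h$. Ignoring successes, after $i$ iterations of Step 3 the numbers of red and blue marks are binomial with means $X_12^{-h-i}$ and $X_12^{-i}$. Put

$$i_-=\lfloor\log_2X_1-3h/2\rfloor,\qquad i_+=\lceil\log_2X_1-h/2\rceil.$$

Only $O(y)$ successes can occur in Steps 2 and 3 up to iteration $i_+$, whereas $2^{h/2}$ grows faster than every power of $y$. The red mean is at least $2^{h/2}$ at $i_-$ and at most $2^{-h/2}$ at $i_+$. Step 3 thus ends between these indices. Concentration of the blue counts at the same two indices gives $2^{h/2-3}\le X'\le2^{2h}$, which proves (18).

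*Length.* We use induction on $d$. For $d=0$, or when Step 0 is idle, part (a) bounds the conditional 2-norm by $Ck+(sy)^8\le1.1(sy)^8$.

When Step 0 is busy, put $y'=\ln(X'+3)\le y$. Apply (17) to the nested timers and the induction hypothesis to the calls. The conditional 2-norm is at most

$$Ck+Cy^2+Cy^3s^8\,\|(y')^8\|_2.$$

By (18), $\|(y')^8\|_2\le C(\ln y)^{32}$ for large $y$. The display is therefore at most $(sy)^8$ once $y$ exceeds a constant $y_0$ independent of $s$ and $d$. For $y\le y_0$ it is at most $Cs^8$, and Step 0 is busy with probability at most $e^{y_0-s/2}$. In both cases $\mathbb EY^2\le4(sy)^{16}$ for large $s_0$.

*Surplus.* We again use induction. The case $d=0$ follows from part (a). For $d\ge1$, Step 0 can take the wrong branch in two ways. If $X>e^s$, it is idle with probability at most $e^{-\sqrt X}$. If $X<e^{s/4}$, it is busy with probability at most $e^{-s/4}$. Both probabilities are negligible in $sy$. It therefore suffices to show a conditional expected surplus of at least $2s$ on each remaining branch.

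If Step 0 is idle and $X\le e^s$, part (a) gives $s^2-Ck\ge2s$.

Suppose Step 0 is busy and $X\ge e^{s/4}$. Then $s\le4y$, so the conditional 2-norm of $Y$ is polynomial in $y$. Since $y\le\eta_d(s)+1$, (18) implies

$$2s^5\le X'\le e^{\eta_{d-1}(s)}.$$

Every call that begins with at least $X'/2$ nodes in the child has conditional expected surplus at least $s$, by induction. The child can fall below $X'/2$ only if $Y\ge\frac12\exp((\ln y)^{3/2})$, which has negligible probability by Markov's inequality.

At least $X/2$ nodes lie outside the child, and the calls do not involve them. Except with negligible probability, each timer in Step 4 has between $y/3$ and $3y$ ticks, so there are at least $y^3/27$ calls. The timers, the bookkeeping and Steps 1–3 have expected length $O(y^3)$. The conditional expected surplus is therefore at least

$$sy^3/30-Cy^3-Ck-o(1)\ge2s.\qquad∎$$

## Appendix D: Proof of Lemma 4

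Let $J$ be the last level reached by Algorithm 1, and put $y=\ln(M+3)$. Reaching level $j$, together with the fixed overhead of the epoch, costs at most $Cj^2\le s_j/2$ slots. By Lemma 3,

$$\mathbb E[Y^2\mid J=j]\le9(s_jy)^{16}.\tag{19}$$

Call level $j$ *high* if $j\ge2$ and $M<N_{j-1}^{1/4}$, *low* if $M>N_j$, and *suitable* otherwise. Below, $o(1)$ refers to $s_0\to\infty$.

A high level $j$ is reached with probability at most

$$MN_{j-1}^{-1/2}\le N_{j-1}^{-1/4}=e^{-(\ln s_j)^2/4},$$

and it has $y\le(\ln s_j)^2$. The $s_j$ grow at least geometrically. By (19), all high levels together therefore have probability $o(1)$ and contribute $o(1)$ to $\mathbb EY^2$.

If $1\le M<e^{s_1/4}$, every level except the first is high, and (19) gives $\mathbb EY^2\le s_1^{33}$. The first program round succeeds with probability $Mp(1-p)^{M-1}\ge Mp/2$, where $p=e^{-s_1/2}$. This proves (11).

Now let $M\ge e^{s_1/4}$. Every level that is not high has $s_j\le e^{2\sqrt{\ln M}}$, and there are at most $\ln M$ such levels. For them the right side of (19) is at most $\sqrt M/2$. Hence $\mathbb EY^2\le\sqrt M$.

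If level $k+1$ is reached and is not high, each of the five roles receives at least $M/6$ nodes, except with probability $e^{-cM}$. Outside this exception, the group has at least $M/7$ members at every level reached that is not high. By (9) the top level is not low. The program thus stops at any given low level with probability at most

$$\exp(-MN_j^{-1/2}/7)\le e^{-\sqrt M/7}.$$

So with probability $1-o(1)$ the program starts the routine of a suitable level $j$, on a group of size between $M/7\ge s_j^5$ and $N_j$. By Lemma 3 the conditional expected surplus of the epoch is then at least $s_j/2$. The complementary event contributes $o(1)$ to $\mathbb EY$. Thus $\mathbb EW\ge0$, which proves (10). ∎

## Appendix E: Proof of Theorem 2

Assume $\overline T<\infty$, and use the $r=2m$ bins of Proposition 1. Under an ACK-only rule, each packet has a *schedule*: the sequence of bins it would visit if all its transmissions failed. Schedules are independent Markov chains, and a packet follows its schedule until it succeeds. There are at most $4m^2+2$ transition and initial probabilities.

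Let $a$ be an integer with $a\ge a_0:=\lceil\max\{100,32/\hat\lambda,r,\ell\overline T\}\rceil$, and put $g=a^{r+2}$ and $b=g^5$. We claim that $\ln n\le b$ if none of these probabilities lies in $[1/b,1/a)$.

Given the claim, put $a_{i+1}=a_i^{10m+10}$. One of the first $4m^2+3$ intervals $[1/a_{i+1},1/a_i)$ contains none of the probabilities. Hence $\ln n\le a_0^{1/\kappa_m}$, and (14) follows from $a_0\le Cm\overline T$.

To prove the claim, suppose $n>e^b$. Call a move or initial choice *fast* if its probability is at least $1/a$. At each step, a schedule does something that is not fast with probability at most $r/b$.

Fix any round as round 0, and fix a horizon $L\le n/4$. While at least $n/2$ nodes are empty, choose in each round two disjoint sets of $\lfloor n/4\rfloor$ empty nodes. Their arrivals in the first slot form two *streams* of HOL packets born in the next round. The streams and their schedules can be sampled in advance, independently across streams and rounds. In each round a stream has mean at least $\hat\lambda/5$, and has at least two packets with probability at least $a^{-2}$.

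If more than $n/2$ nodes are ever nonempty before round $L$, then $U_L\ge n/2-L\ge L$. So any lower bound on $U_L$ that is derived from the sampled streams and does not exceed $L$ holds in every case. We show that $\mathbb EU_L\ge2a$, which contradicts (2) because round 0 was arbitrary.

*Case 1: Some bin reachable by a fast path has no fast path to a transmitting bin.* Take $L=\lfloor b/(2r)\rfloor$. In each round, with probability at least $a^{-2r-2}$, two packets of the first stream are born and follow the same shortest fast path to that bin. They collide whenever they transmit on the way. With probability at least $1/2$, the first of them then makes only fast moves up to round $L$, and so stays silent. Hence $\mathbb EU_L\ge La^{-2r-2}/2\ge2a$.

*Case 2: Every bin reachable by a fast path has a fast path to a transmitting bin.* Take $L=\lceil e^{3g^3}\rceil$. A reachable closed communicating class of the fast moves contains a transmitting bin. There is therefore a fast schedule that reaches a transmitting bin in fewer than $r$ moves and then revisits it with period at most $r$.

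Require the first stream to supply, in each of rounds $1,\dots,r$, two packets that follow this schedule through round $r+g^2$. This event has probability at least $a^{-2r(1+r+g^2)}\ge e^{-g^3}$. It makes all of rounds $r,\dots,r+g^2$ fail.

Next consider the packets of the second stream born from round $r$ onward. At any age below $\lfloor b/(2r)\rfloor$, a schedule has made only fast choices with probability at least $1/2$. It then transmits within a block of $r$ rounds with probability at least $a^{-r}$. Sum this estimate over disjoint blocks of ages. For $w\ge g^2$, the number of these packets scheduled to transmit in round $r+w$ is a sum of independent indicators with mean at least

$$\frac{\hat\lambda}5\cdot\frac{\min\{w,\lfloor b/(2r)\rfloor\}}{4r\,a^r}\ge\min\{w/g,\ 32g^3\}.$$

By the Chernoff bound, the probability that some such round up to $L$ has fewer than two scheduled packets is at most

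$$\sum_{w\ge g^2}e^{-w/(8g)}+Le^{-4g^3}<\frac14.$$

Also, with probability at least $3/4$, the second stream supplies at least $L/a$ packets in rounds $r,\dots,L$.

The two streams are independent, so all the required events hold together with probability at least $e^{-g^3}/2$. By induction on the rounds, no packet then succeeds in rounds $r,\dots,L$. Therefore $\mathbb EU_L\ge e^{-g^3}L/(2a)\ge2a$. ∎
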